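\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\dW}{d_{\mathrm{wF}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\F}{\mathcal{F}}

\title{Hausdorff Distance for Curves and Surfaces:\\ Conditionally Tight Bounds in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections bring piecewise linear curves and surfaces down to logarithmic dimension while nearly preserving their Hausdorff distance. We determine how much time is then needed to approximate that distance. For two surfaces of fixed dimension $\gamma$ with $m$ simplicial pieces in $\R^d$, and for fixed $\eps>0$, a $(1+\eps)$-approximation can be computed in randomized time $\Ot(dm+m^{\min\{d,\gamma+1\}})$. Our main result is that this exponent is optimal for all $\gamma\ge1$ and $d\ge2$, and for every constant approximation factor, unless both the Strong Exponential Time Hypothesis and the hyperclique hypothesis fail. The hard surfaces may intersect themselves; for $d\ge\gamma+2$ they can be chosen injective.

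In particular, under either hypothesis, the Hausdorff distance of polygonal curves in the plane has no constant-factor approximation in strongly subquadratic time, in contrast to the Fr\'echet distance. For $\gamma\ge2$ and $d\ge\gamma+1$ we obtain the same conditionally tight exponent for the weak Fr\'echet distance. Under the same hypotheses, no fast dimension reduction for the Hausdorff distance, linear or not, gets below $\gamma+1$ dimensions without a polynomial increase in the distortion or in the number of pieces.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the time needed to approximate the Hausdorff distance between piecewise linear curves and surfaces. It depends on three parameters: the number $m$ of pieces, the dimension $\gamma$ of the surfaces, and the dimension $d$ of the ambient space. We start from the last of these.

A common way to speed up a geometric algorithm is to map its input to a space of low dimension first. Ebbens, Lu and Munteanu~\cite{ELM} showed that this is possible for piecewise linear surfaces, whatever measure of dissimilarity from a large class is used. For two surfaces, a random projection to $O(\eps^{-2}(\gamma+\log m))$ dimensions preserves all distances between their points up to a factor $1\pm\eps$. They name the Hausdorff distance and the weak Fr\'echet distance among the measures for which this pays off algorithmically. Both can be computed in polynomial time for triangulated surfaces~\cite{ABGKW,AltB}, whereas the Fr\'echet distance of such surfaces is NP-hard~\cite{Godau}.

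A projection does not change $m$, however, and the known running times are about $m^2$ for curves and at least about $m^3$ for general triangulated surfaces. Since projecting already gives up exactness, it is natural to ask whether approximation, or a more drastic reduction of the dimension, can lower these exponents.

There are good reasons to expect so. For finite point sets in fixed dimension, approximate nearest neighbor search gives the Hausdorff distance up to $1+\eps$ in near-linear time. For the Fr\'echet distance of curves, which is usually regarded as the harder measure, the quadratic barrier~\cite{Bringmann} disappears once a constant factor is allowed~\cite{CHZ,HorstO,HWZ}. We show that, under standard hypotheses, nothing of the kind happens for the Hausdorff distance of curves and surfaces. Projecting and then testing the pieces one at a time is essentially optimal.

The rest of this section states the results, discusses earlier work and sketches the ideas. The proofs follow, first for curves and then for surfaces. We end with some consequences and with the cases that remain open.

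\subsection{Results}\label{sec:results}

Our main result is a lower bound for all $\gamma$ and $d\ge 2$. Polygonal curves are the case $\gamma=1$. Section~\ref{sec:prelim} defines the two distances, the Strong Exponential Time Hypothesis (SETH) and the hyperclique hypothesis. As in~\cite{ELM}, a surface need not be injective.

\begin{theorem}\label{thm:lower}
Fix integers $\gamma\ge1$ and $d\ge2$, and let $D=\min\{d,\gamma+1\}$. Fix $\beta\ge0$ and $\delta>0$ with $(1-\beta)D-\delta\ge1$. Consider pairs of piecewise linear surfaces $[0,1]^\gamma\to\R^d$ with at most $m$ pieces and integer vertex coordinates of $O(\log m)$ bits. If their Hausdorff distance can be approximated within a factor $O(m^\beta)$ in time
\[
O\bigl(m^{(1-\beta)D-\delta}\bigr),
\]
then SETH and the hyperclique hypothesis are both false. If $\gamma\ge2$ and $d\ge\gamma+1$, the same holds for the weak Fr\'echet distance. If $d\ge\gamma+2$, these statements hold already for injective surfaces.
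\end{theorem}

With $\beta=0$, every constant-factor approximation needs time $m^{D-o(1)}$. This is $m^{2-o(1)}$ for curves in the plane and for simple curves in $\R^3$. It is $m^{3-o(1)}$ for triangulated surfaces in $\R^3$ that may intersect themselves. Our second result is a matching algorithm.

\begin{theorem}\label{thm:upper}
Fix $\gamma\ge1$ and $\eps>0$. Let $\sigma,\tau\colon[0,1]^\gamma\to\R^d$ be piecewise linear surfaces with at most $m$ pieces and $B$-bit integer vertex coordinates, where $d$ is part of the input. With probability at least $1-1/m$, one can compute a $(1+\eps)$-approximation of their Hausdorff distance in time
\[
\Ot\bigl(dm+m^{\min\{d,\gamma+1\}}\bigr),
\]
and of their weak Fr\'echet distance in time $\Ot(dm+m^{\gamma+1})$. Here $\Ot$ hides factors polynomial in $B$ and $\log(dm)$.
\end{theorem}

Thus the ambient dimension affects the exponent for the Hausdorff distance only when it is smaller than $\gamma+1$. Together, the two theorems show that dimension reduction cannot enter this range cheaply, even if it is nonlinear, depends on the data and has polynomial distortion.

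\begin{corollary}\label{cor:dimred}
Assume SETH or the hyperclique hypothesis. Fix $1\le t\le\gamma$ and $\delta\in(0,1)$, and let $\beta=\delta/(2\gamma+2)$. No algorithm with running time $O(m^{\gamma+1-\delta})$ does the following. Given $\gamma$-dimensional surfaces $\sigma,\tau$ in $\R^{\gamma+1}$ as in Theorem~\ref{thm:lower}, it outputs a scale factor $\lambda$ and two unions $\sigma',\tau'$ of $O(m^{(\gamma+1-\delta)/t})$ simplices in $\R^t$, with integer coordinates of polylogarithmic length, such that $\lambda\,\dH(\sigma',\tau')$ is an $m^\beta$-approximation of $\dH(\sigma,\tau)$.
\end{corollary}

\subsection{Related work}\label{sec:related}

\paragraph{Random projections for curves and surfaces}
For the continuous Fr\'echet distance of curves, Meintrup, Munteanu and Rohde~\cite{MMR} obtained logarithmic target dimension with an additive error, and Psarros and Rohde~\cite{PR} with a purely relative error. Ebbens, Lu and Munteanu~\cite{ELM} derived this from subspace embeddings~\cite{Sarlos} and extended it to surfaces and to other measures. Our algorithm uses their projection, and also their observation that the differences between points of two pieces span at most $2\gamma+2$ dimensions.

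\paragraph{Algorithms}
Alt, Behrends and Bl\"omer~\cite{ABB} compute the Hausdorff distance of two sets of non-crossing segments in the plane in $O(m\log m)$ time. So the planar curves in Theorem~\ref{thm:lower} must be allowed to cross themselves. Alt, Bra\ss, Godau, Knauer and Wenk~\cite{ABGKW} treat sets of $\gamma$-dimensional simplices in fixed dimension. Their exact algorithms take $O(m^{\gamma+3})$ time in general, near-quadratic time for segments and near-cubic time for triangles. Theorem~\ref{thm:lower} shows that the last two exponents are conditionally optimal, even for approximation. Alt and Buchin~\cite{AltB} characterized the weak Fr\'echet distance of triangulated surfaces by the components of the free space, and computed it in polynomial time. Our algorithm follows the piece-by-piece approach of these papers.

For the Fr\'echet distance of curves, Cheng, Huang and Zhang~\cite{CHZ} gave the first constant-factor approximation in strongly subquadratic time. Van der Horst and Ophelders~\cite{HorstO} lowered the factor to $3+\eps$. Huang, Wang and Zhang~\cite{HWZ} obtained a constant factor in time $O(m^{1+\eps})$ in fixed dimension.

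\paragraph{Conditional lower bounds}
Gajentaan and Overmars~\cite{GO} showed that it is 3SUM-hard to decide whether strips cover a box, or whether triangles cover a triangle. The latter gives quadratic 3SUM-hardness for the Hausdorff distance of triangles. Further lower bounds concern the Hausdorff distance minimized over translations~\cite{BH,BN}. For curves in the plane, SETH excludes strongly subquadratic approximations of the weak Fr\'echet distance within factors below $3$~\cite{BOS}. For the Hausdorff distance of objects in fixed position, we know of no earlier superquadratic lower bound for triangles, and of no earlier hardness of constant-factor approximation for curves.

Closest in spirit to our reduction are the lower bounds of Chan~\cite{Chan} and K\"unnemann~\cite{Kunnemann} for Klee's measure problem, in which an uncovered point encodes a clique or a hyperclique. Their objects are axis-parallel boxes, whereas ours have no volume. Packing several values into the digits of one integer without carries is also a standard device; see for example~\cite{ALW}. The ingredient that we add is a layout of the digits under which every constraint can be read from a single linear form with small coefficients.

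\subsection{Technical overview}\label{sec:overview}

\paragraph{Warm up: hiding a hole among lines}
Let the curve $\tau$ fill a box densely, and let $\sigma$ lie in the same box. Their Hausdorff distance is then roughly the radius of the largest hole that $\sigma$ leaves. A box of side about $m$ has about $m^2$ integer points $(z_1,z_2)$. We let each of them encode an assignment to the variables of a formula, with half of the variables in the digits of $z_1$ and half in those of $z_2$. For each clause, we want to cover the assignments that violate it by about $m$ parallel lines.

A family of parallel lines sees only one linear form, say $z_1+b^jz_2$, where $b$ is the base. This form adds a shifted copy of one digit string to the other, and so it destroys half of the information. We therefore leave a small random fraction of the digit positions blank. For any constant number of digits, there is then a short shift $j$ that places each of them opposite a blank. These digits appear unchanged in the sum, so the form decides the clause. As blanks are rare and shifts are short, the exponent suffers an arbitrarily small loss. Finally, drawing the lines more densely makes the ratio between a hole and the ordinary gaps as large as we like.

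\paragraph{Piecewise linear surfaces}
The same layout works for $D=\gamma+1$ integers, with hyperplanes in place of lines. About $m$ hyperplanes then test about $m^{\gamma+1}$ assignments. We join the hyperplanes into a single surface by folding it like an accordion between the top and the bottom of the box.

\paragraph{Weak Fr\'echet distance}
Here it is not enough that every point is close to the other surface. The close pairs must also form a connected set. For $\gamma\ge2$ we can fold the two accordions in different directions. Every sheet of one then crosses every sheet of the other, and the crossings are joined along the folds into one connected set. Every point has a close partner with which it can slide into this set.

\paragraph{The algorithm}
After the projection, we ask for each of the $O(m)$ pieces whether it is covered by the neighborhoods of the pieces of the other surface. This question lives in the $\gamma$-dimensional parameter space of the piece. We approximate the neighborhoods by polytopes and answer it in $\Ot(m^\gamma)$ time with a hyperplane arrangement.

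\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $[n]$ for $\{1,\dots,n\}$ and $\dist$ for the Euclidean distance between points or sets, with $\dist(x,\emptyset)=\infty$. An $\alpha$-approximation of $v\ge0$ is a number in $[v,\alpha v]$. Algorithms run on a word RAM and may be randomized with bounded error. The notation $\Ot$ hides factors polynomial in the bit length of the coordinates and in the logarithm of the input size.

\paragraph{Curves and surfaces}
A \emph{piecewise linear surface} of dimension $\gamma$ is a continuous map $\sigma\colon[0,1]^\gamma\to\R^d$ that is affine on every simplex of a given triangulation of the cube. The $\gamma$-simplices are its \emph{pieces}. (More general polyhedral pieces are allowed in~\cite{ELM}. We count simplices so that $m$ measures the size of the input.) Any box may serve as the domain, after rescaling. We also write $\sigma$ for the image of $\sigma$.

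\paragraph{Dissimilarity measures}
The Hausdorff distance and the weak Fr\'echet distance are
\[
\dH(\sigma,\tau)=\max\Bigl\{\max_{p\in\sigma}\dist(p,\tau),\ \max_{p\in\tau}\dist(p,\sigma)\Bigr\},
\qquad
\dW(\sigma,\tau)=\inf_{f,g}\ \max_{x}\|\sigma(f(x))-\tau(g(x))\|_2,
\]
where $f$ and $g$ range over the continuous surjections of $[0,1]^\gamma$ onto itself. Clearly $\dH\le\dW$. If every point of one surface moves by at most $r$, both distances change by at most $r$.

The \emph{free space} is $\F_r=\{(x,y):\|\sigma(x)-\tau(y)\|_2\le r\}$. Its intersection with a product of two pieces is a compact convex set, called a \emph{cell}. A connected component of $\F_r$ is \emph{spanning} if it projects onto both parameter cubes. The following is the characterization of Alt and Buchin~\cite{AltB}. Its short proof works for every $\gamma$ and every norm.

\begin{lemma}\label{lem:weak}
If $\dW(\sigma,\tau)<r$, then $\F_r$ has a spanning component. If $\F_r$ has a spanning component, then $\dW(\sigma,\tau)\le r$.
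\end{lemma}

\begin{proof}
In the first case, some pair $(f,g)$ has its image in $\F_r$. This image is connected and projects onto both cubes. Conversely, a component is a connected union of finitely many cells. Each cell is the image of a space-filling path. Concatenating these paths along a walk through the cells gives a path whose image is the component. Composing it with a coordinate projection $[0,1]^\gamma\to[0,1]$ yields $(f,g)$.
\end{proof}

\paragraph{Hardness assumptions}
SETH~\cite{IP} says that for every $\delta>0$ there is an $h$ such that $h$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. The \emph{hyperclique hypothesis}~\cite{LVW} says that for $k>h\ge3$ and $\delta>0$, one cannot decide in time $O(q^{k-\delta})$ whether an $h$-uniform hypergraph on $q$ vertices has $k$ vertices all of whose $h$-subsets are edges. We take both for randomized algorithms.

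We reduce from a problem that captures both. An instance of $\CSP(h,k)$ has $k$ variables with values in $\{0,\dots,q-1\}$. For each set of $h$ variables it has one \emph{constraint}, given as a table of allowed value tuples. The question is whether some assignment satisfies all constraints. The numbers $h$ and $k$ are constants, and $q$ grows.

\begin{lemma}\label{lem:csp}
Suppose there is a $\delta_0>0$ such that, for every $h$ and all sufficiently large $k$, $\CSP(h,k)$ can be solved in time $O(q^{(1-\delta_0)k})$. Then SETH and the hyperclique hypothesis are both false.
\end{lemma}

\begin{proof}
Hyperclique detection is the special case in which every table allows exactly the edges. Given an $h$-CNF formula on $N$ variables, choose a sufficiently large $k\ge2h$. Split the variables into $k$ groups and treat each group as one variable with $q=2^{\lceil N/k\rceil}$ values. A clause involves at most $h$ groups, so the tables can be filled in time $q^hN^{O(1)}\le 2^{N/2}N^{O(1)}$. The instance is then solved in time $O(2^{(1-\delta_0)N})$, and $\delta_0$ does not depend on $h$.
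\end{proof}

\paragraph{Random projections}
We use the following statement, which is established in the proof of Theorem~1 of~\cite{ELM}. As noted there, random sign matrices may be used.

\begin{theorem}[\cite{ELM}]\label{thm:ELM}
Let $\sigma,\tau\colon[0,1]^\gamma\to\R^d$ be piecewise linear surfaces with at most $m$ pieces, and let $\eps\in(0,1)$. There is a $t=O(\eps^{-2}(\gamma+\log m))$ such that a uniformly random $S\in\{-1,1\}^{t\times d}$ satisfies, with probability at least $1-1/m$,
\[
(1-\eps)\|p-p'\|_2\le t^{-1/2}\|Sp-Sp'\|_2\le(1+\eps)\|p-p'\|_2\qquad\text{for all }p\in\sigma,\ p'\in\tau .
\]
\end{theorem}

\section{Hausdorff distance between curves}\label{sec:curves}

In this section we prove the lower bound for planar curves, which shows the idea of Theorem~\ref{thm:lower} in its simplest form. The first two steps are no harder in $D$ dimensions than in two. We carry them out for every fixed $D\ge2$ and reuse them for surfaces.

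\subsection{Encoding constraints by linear forms}\label{sec:encoding}

We store the variables in the digits of $D$ integers. A pair $(a,p)$ denotes digit position $p$ of the $a$-th integer. If the $a$-th integer is shifted by $aj$ positions for every $a$, then position $(a',p)$ lines up with position $(a,\,p+(a'-a)j)$. The next lemma provides a set $G$ of occupied positions such that any $h$ of them can be lined up with blanks only.

\begin{lemma}\label{lem:layout}
Fix $D\ge2$, $h\ge1$ and $\eta\in(0,1/5)$. For every sufficiently large $L$, there is a set $G\subseteq[D]\times\{0,\dots,\lfloor(1-\eta)L\rfloor-1\}$ with $|G|\ge(1-3\eta)DL$ and the following property. For all $(a_1,p_1),\dots,(a_h,p_h)\in G$ there is an integer $j$ with $1\le j\le\eta L/D$ such that
\begin{equation}\label{eq:blank}
\bigl(a,\ p_i+(a_i-a)j\bigr)\notin G\qquad\text{for all }i\in[h]\text{ and all }a\in[D]\setminus\{a_i\}.
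\end{equation}
\end{lemma}

\begin{proof}
Let $V=[D]\times\{0,\dots,\lfloor(1-\eta)L\rfloor-1\}$. Put each element of $V$ into $G$ independently with probability $1-\eta$. The expected size of $G$ is at least $(1-2\eta)DL-D$. By Chebyshev's inequality, the size bound holds with probability $1-o(1)$ as $L\to\infty$.

Fix any $(a_1,p_1),\dots,(a_h,p_h)\in V$. For $1\le j\le J:=\lfloor\eta L/D\rfloor$, let $R_j$ be the set of pairs listed in~\eqref{eq:blank}. Since $|R_j|\le hD$, the set $G$ misses $R_j$ with probability at least $\eta^{hD}$.

A given pair $(a,p)$ lies in at most $h$ of the sets $R_j$. Indeed, for each $i$ with $a_i\ne a$, the equation $p=p_i+(a_i-a)j$ has at most one solution $j$. Hence each $R_j$ meets at most $h^2D$ of the sets, itself included, and we can greedily select $J/(h^2D)$ or more pairwise disjoint ones. The events that $G$ misses these sets are independent. So the probability that $G$ meets every $R_j$ is at most
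\[
(1-\eta^{hD})^{J/(h^2D)}=e^{-\Omega(L)} .
\]
A union bound over the at most $(DL)^h$ tuples in $V^h$ finishes the proof.
\end{proof}

A \emph{test} is a pair $(w,A)$ with $w\in\Z^D$ and $A\subseteq\Z$. A point $x$ \emph{passes} the test if $\langle w,x\rangle\in A$.

\begin{lemma}\label{lem:tests}
Fix $D,h,\eta$ as above, and let $k$ be a sufficiently large constant. To every instance of $\CSP(h,k)$ one can associate positive integers
\[
U=O\bigl(q^{k/((1-4\eta)D)}\bigr),\qquad W=O(U^\eta),
\]
and $O(1)$ tests $(w,A)$ with $w_1\ge1$ and $\|w\|_1\le W$, such that the following holds with $\theta=1/(2W)$.
\begin{enumerate}
\item If the instance is satisfiable, then some $x\in\{0,\dots,U-1\}^D$ passes all tests.
\item Otherwise, for every $x\in\R^D$ there is a test with $\dist(\langle w,x\rangle,A)\ge\theta$.
\end{enumerate}
Given access to the tables, one can compute $U$, $W$ and the vectors $w$, and decide membership in the sets $A$, in time $\Ot(1)$.
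\end{lemma}

\begin{proof}
Let $L=\lceil k/((1-3\eta)D)\rceil$. For large $k$, Lemma~\ref{lem:layout} applies and $DL\le k/(1-4\eta)$. The set $G$ has constant size and does not depend on the instance. Property~\eqref{eq:blank} passes to subsets, so we may assume $|G|=k$ and identify $G$ with the set of variables. Put
\[
b=Dq,\qquad U=b^L,\qquad W=2D\,b^{\lfloor\eta L\rfloor}.
\]
The \emph{digits} of an integer are the $L$ digits, in base $b$, of its residue modulo $U$. For $z\in\Z^D$, let $z_{a,p}$ be digit $p$ of $z_a$. Call $z$ \emph{valid} if $z_{a,p}<q$ for $(a,p)\in G$ and $z_{a,p}=0$ for all other positions. Every valid vector encodes an assignment, and every assignment arises in this way.

We first define tests $(v,A)$ for $z$. Validity is a condition on each coordinate separately, so it is expressed by $D$ tests whose vectors $v$ are the standard unit vectors. Now consider a constraint on the variables $(a_1,p_1),\dots,(a_h,p_h)$. Take $j$ from Lemma~\ref{lem:layout} and let $v=(b^{j},b^{2j},\dots,b^{Dj})$. For valid $z$ we have
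\[
\langle v,z\rangle\equiv\sum_{(a,p)\in G}z_{a,p}\,b^{\,p+aj}\pmod U .
\]
All exponents in this sum are smaller than $L$, because $aj\le\eta L$. Each exponent occurs at most $D$ times, with coefficients at most $q-1$, so there are no carries. By~\eqref{eq:blank}, the exponent $p_i+a_ij$ occurs only once. Hence digit $p_i+a_ij$ of $\langle v,z\rangle$ equals $z_{a_i,p_i}$. Let $A$ be the set of integers whose digits at these $h$ positions form an allowed tuple. A valid $z$ passes $(v,A)$ exactly if its assignment satisfies the constraint.

Thus the instance is satisfiable if and only if some $z\in\Z^D$ passes all $D+\binom kh$ tests. Every set $A$ is periodic with period $U$. Every vector $v$ is nonzero, has nonnegative entries, and satisfies $\|v\|_1\le W/2$.

To make the first coefficients positive, substitute $z_1=x_1$ and $z_a=x_1+x_a$ for $a\ge2$. This substitution is a bijection of $\Z^D$, and $\langle v,z\rangle=\langle w,x\rangle$ for $w=(\|v\|_1,v_2,\dots,v_D)$. These pairs $(w,A)$ are our tests. They satisfy $w_1\ge1$ and $\|w\|_1\le W$. The first claim follows by reducing $x$ modulo $U$.

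For the second claim, suppose that some $x\in\R^D$ has $\dist(\langle w,x\rangle,A)<\theta$ for all tests, and let $z\in\R^D$ be the corresponding vector. By the validity tests, there is a $z^*\in\Z^D$ with $\|z-z^*\|_\infty<\theta$. For every test,
\[
\dist(\langle v,z^*\rangle,A)<\|v\|_1\theta+\theta\le\tfrac14+\theta<1 .
\]
Since $\langle v,z^*\rangle$ is an integer, it lies in $A$. So the instance is satisfiable.
\end{proof}

\subsection{Finding a hole among walls}\label{sec:walls}

Let $\Omega=I_1\times\dots\times I_D$ be a box. For $a\in[D-1]$, an \emph{$a$-wall} of $\Omega$ is the graph of an affine function $\prod_{a'\ne a}I_{a'}\to I_a$, regarded as a subset of $\Omega$. The \emph{lids} of $\Omega$ are the two facets on which $x_D$ is extreme.

\begin{proposition}\label{prop:walls}
Fix $D\ge2$, $c\ge1$, $\beta\ge0$ and $\delta>0$ with $(1-\beta)D-\delta\ge1$. Consider inputs consisting of a box $\Omega\subseteq[-n,n]^D$ with integer corners and a list of $n$ $1$-walls of $\Omega$, given by equations with integer coefficients in $[-n,n]$. Suppose that the following two cases can be distinguished in time $\Ot(n^{(1-\beta)D-\delta})$.
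\begin{description}
\item[Dense.] Every point of $\Omega$ can be moved onto a wall by changing its first coordinate by at most $1$.
\item[Hole.] Some integer point of $\Omega$ has distance more than $cn^\beta$ from all walls and from both lids.
\end{description}
Then SETH and the hyperclique hypothesis are both false.
\end{proposition}

\begin{proof}
Choose $\eta\in(0,1/5)$, depending only on $D$ and $\delta$, such that
\begin{equation}\label{eq:eta}
\frac{1+3\eta}{1-4\eta}\Bigl(1-\frac\delta D\Bigr)<1-\frac{\delta}{2D}.
\end{equation}
Let $h$ be arbitrary, let $k$ be sufficiently large, and apply Lemma~\ref{lem:tests} to an instance of $\CSP(h,k)$. Let $\Lambda$ be a positive integer, to be chosen later, and put $\rho=1/(2\Lambda W^2)$. Both $1$ and $\theta$ are integer multiples of $\rho$. We describe the construction with $\rho$ as the unit and scale it by $1/\rho$ afterwards.

Let $\Omega=[-2WU,2WU]\times[-U,U]^{D-1}$. We take the intersections of $\Omega$ with the following hyperplanes:
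\begin{enumerate}
\item[(a)] $\langle w,x\rangle=\lambda$, for every test $(w,A)$ and every $\lambda\in\rho\Z$ with $|\lambda|\le WU$ and $\dist(\lambda,A)\ge\theta$;
\item[(b)] $x_1=\lambda$, for every $\lambda\in\rho\Z$ with $U\le|\lambda|\le2WU$.
\end{enumerate}
These are $1$-walls. Indeed, for $x_2,\dots,x_D\in[-U,U]$, the equation in (a) gives $|x_1|\le(|\lambda|+WU)/w_1\le2WU$. The number $n$ of walls satisfies
\[
2WU/\rho\le n=O(WU/\rho)=O(\Lambda W^3U),
\]
where the lower bound comes from (b). After scaling, the corners of $\Omega$ and the coefficients of the equations are therefore integers in $[-n,n]$.

Suppose that the instance is unsatisfiable, and let $x\in\Omega$. If $|x_1|\ge U$, a change of $x_1$ by at most $\rho$ reaches a wall of type (b). Otherwise $\|x\|_\infty\le U$. By Lemma~\ref{lem:tests}, there is then a test for which $\langle w,x\rangle$ lies in the set
\[
\{\lambda\in[-WU,WU]:\dist(\lambda,A)\ge\theta\}.
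\]
This set is a union of closed intervals with endpoints in $\rho\Z$. So it contains some $\lambda\in\rho\Z$ with $|\lambda-\langle w,x\rangle|\le\rho$. A change of $x_1$ by at most $\rho/w_1\le\rho$ reaches the corresponding wall of type (a). After scaling, we are in the dense case.

Suppose that the instance is satisfiable, and let $x\in\{0,\dots,U-1\}^D$ pass all tests. Its distance from each wall of type (a) is at least $\theta/\|w\|_2\ge\theta/W=\Lambda\rho$. Its distance from the walls of type (b) and from the lids is at least $1\ge\Lambda\rho$. After scaling, $x$ is an integer point at distance at least $\Lambda$ from all walls and lids.

It remains to choose $\Lambda$. Note that $\beta<1$. Let $n_0=W^3U=O(U^{1+3\eta})$, and take $\Lambda=\Theta(n_0^{\beta/(1-\beta)})$ with a sufficiently large constant factor. Since $n=O(\Lambda n_0)$, this gives $\Lambda>cn^\beta$ and $n=O(n_0^{1/(1-\beta)})$. Satisfiable instances thus lead to the hole case. The construction takes time $\Ot(n)$, so the assumed algorithm solves $\CSP(h,k)$ in total time
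\[
\Ot\bigl(n^{(1-\beta)D-\delta}\bigr)\le\Ot\bigl(n_0^{D-\delta}\bigr)\le\Ot\bigl(U^{(1+3\eta)(D-\delta)}\bigr)\le O\bigl(q^{(1-\delta/(2D))k}\bigr).
\]
The last step uses~\eqref{eq:eta}. As $\delta/(2D)$ does not depend on $h$, Lemma~\ref{lem:csp} applies.
\end{proof}

\subsection{From walls to curves}\label{sec:snakes}

Let $D=2$, so that a wall is a segment from the bottom lid to the top lid. Given an input of Proposition~\ref{prop:walls}, let $\sigma$ run up the first wall, along the top lid to the second wall, down that wall, along the bottom lid to the third, and so on. Let $\tau$ run in the same way through the vertical walls $x_1=\lambda$ with $\lambda\in I_1\cap\Z$. Both curves have $O(n)$ edges and lie in $\Omega$.

In the dense case, every point of $\Omega$ is within distance $1$ of both curves, so $\dH(\sigma,\tau)\le1$. In the hole case, the distinguished integer point lies on $\tau$, while $\sigma$ lies in the union of the walls and lids. Hence $\dH(\sigma,\tau)>cn^\beta$. Rounding the vertices of $\sigma$ to integers changes the distance by at most $1/2$. Since $c$ is arbitrary, this proves Theorem~\ref{thm:lower} for $\gamma=1$ and $d=2$.

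\section{Distances between piecewise linear surfaces}\label{sec:surfaces}

We now extend the lower bound to surfaces and to the weak Fr\'echet distance. After that we give the matching algorithm.

\subsection{Lower bound}\label{sec:lower}

Let $D=\gamma+1$ and $a\in[\gamma]$. Write the points of $\Omega$ as $(x_a,y,x_D)$, where $y$ collects the other $\gamma-1$ coordinates and ranges over a box $Y$. Suppose we are given $a$-walls $x_a=\xi_i(y,x_D)$ for $i\in[n]$. Their \emph{accordion} is the map
\[
[0,2n-1]\times Y\to\Omega,\qquad (s,y)\mapsto\bigl(\Xi(s,y),\,y,\,\phi(s)\bigr),
\]
where $\phi$ and $\Xi$ are defined as follows.

On the $i$-th \emph{wall interval} $[2i-2,2i-1]$, the height $\phi$ runs linearly through all of $I_D$, upwards for odd $i$ and downwards for even $i$. There we set $\Xi(s,y)=\xi_i(y,\phi(s))$. On each \emph{fold interval} $[2i-1,2i]$, the height is constant. Triangulate every box $[j,j+1]\times Y$ in the standard way, into $\gamma!$ simplices whose vertices are corners of the box. These triangulations agree on common facets. Over the fold intervals, define $\Xi$ by linear interpolation of its values at the corners.

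The map is continuous, since $\Xi$ is affine on each facet $\{j\}\times Y$ and hence equals its interpolation there. So the accordion is a piecewise linear surface with $(2n-1)\gamma!$ pieces. It maps the box over the $i$-th wall interval affinely and bijectively onto the $i$-th wall. By convexity, it maps the boxes over the fold intervals into the lids.

Given an input of Proposition~\ref{prop:walls}, let $\sigma$ be the accordion of its $1$-walls. With $a=\min\{2,\gamma\}$, let $\tau$ be the accordion of the $a$-walls $x_a=\lambda$ for $\lambda\in I_a\cap\Z$, in increasing order. Both surfaces have $O(n)$ pieces. For $\gamma=1$ they are the curves of Section~\ref{sec:snakes}.

\begin{lemma}\label{lem:gap}
In the hole case, $\dW(\sigma,\tau)\ge\dH(\sigma,\tau)>cn^\beta$. In the dense case, $\dH(\sigma,\tau)\le1$, and if $\gamma\ge2$, then also $\dW(\sigma,\tau)\le1$.
\end{lemma}

\begin{proof}
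The surface $\tau$ contains all integer points of $\Omega$ and comes within distance $1$ of every point of $\Omega$. The surface $\sigma$ contains the given walls and is contained in the union of these walls and the lids. Both lie in $\Omega$. This proves the claims about $\dH$.

Now let $\gamma\ge2$ and assume the dense case. Write $y'=(x_3,\dots,x_\gamma)$, which is empty for $\gamma=2$. With the coordinates in their original order, the surfaces are
\[
\sigma(s,x_2,y')=\bigl(\Xi(s,x_2,y'),\,x_2,\,y',\,\phi(s)\bigr),
\qquad
\tau(s',x_1,y')=\bigl(x_1,\,u(s'),\,y',\,\phi(s')\bigr).
\]
The function $u$ depends only on $s'$, because the walls of $\tau$ are graphs of constants. We show first that $\F_0$ is connected, and then that the component of $\F_1$ containing it is spanning.

\smallskip\noindent\textbf{Connectivity.}
Let $\Gamma=\{(s,s'):\phi(s)=\phi(s')\}$. For $(s,s')\in\Gamma$ and any $y'$, the two points above coincide exactly when
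\[
x_2=u(s')\qquad\text{and}\qquad x_1=\Xi(s,u(s'),y').
\]
These values are admissible parameters, since $u$ takes values in $I_2$ and $\Xi$ in $I_1$. All points of $\F_0$ arise in this way. So $\F_0$ is a continuous image of $\Gamma\times I_3\times\dots\times I_\gamma$, and it suffices to show that $\Gamma$ is connected.

The product of the $i$-th wall interval of $\sigma$ and the $j$-th wall interval of $\tau$ meets $\Gamma$ in a diagonal segment $\Gamma_{i,j}$. Along this segment, the common height takes every value in $I_D$. If $(s,s')\in\Gamma$ and $s$ lies in a fold interval, we can move $s$ to either end of that interval without leaving $\Gamma$. The same is true of $s'$. Hence every point of $\Gamma$ is connected to some $\Gamma_{i,j}$. Moreover, $\Gamma_{i,j}$ is connected to $\Gamma_{i+1,j}$: follow $\Gamma_{i,j}$ until $s=2i-1$, and then move $s$ to $2i$. In the same way, $\Gamma_{i,j}$ is connected to $\Gamma_{i,j+1}$. Thus $\Gamma$ is connected.

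\smallskip\noindent\textbf{Spanning.}
Consider a parameter $(s',x_1,y')$ of $\tau$. In the dense case, there is an $x_1^*\in I_1$ with $|x_1^*-x_1|\le1$ such that the point $\tau(s',x_1^*,y')$ lies on a wall of $\sigma$. Fix a parameter of $\sigma$ for this point, and move $x_1$ to $x_1^*$. This is a path in $\F_1$ that starts over the given parameter of $\tau$ and ends in $\F_0$.

Next, consider a parameter $(s,x_2,y')$ of $\sigma$. Choose $\lambda\in I_2\cap\Z$ with $|\lambda-x_2|\le1$, and move $x_2$ to $\lambda$. At each moment, pair the current point of $\sigma$ with its orthogonal projection onto the wall $\Omega\cap\{x_2=\lambda\}$ of $\tau$. The corresponding parameter of $\tau$ moves continuously, because the wall is parameterized by an affine bijection. The two points stay within distance $1$ and coincide at the end. This is again a path in $\F_1$ that ends in $\F_0$.

So the component of $\F_1$ that contains $\F_0$ is spanning, and $\dW(\sigma,\tau)\le1$ by Lemma~\ref{lem:weak}.
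\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $d\ge\gamma+1$, so that $D=\gamma+1$, and take $\sigma$ and $\tau$ as above. All vertex coordinates are integers in $[-n,n]$, except possibly the first coordinates of the vertices of $\sigma$. Round these to the nearest integer. Every point of $\sigma$ moves by at most $1/2$.

If $d\ge\gamma+2$, let $M=O(n)$ be an integer upper bound on the parameter $s$ of both accordions, and append $s/M$ to each as a new coordinate. The surfaces become injective, since both $s$ and $y$ can be read off from the image point. Distances between points do not decrease, and they increase by at most $1$. Fill any remaining coordinates with zeros.

By Lemma~\ref{lem:gap}, the Hausdorff distance is now at most $3$ in the dense case and more than $cn^\beta-1$ in the hole case. For $\gamma\ge2$, the same holds for the weak Fr\'echet distance. If a coordinate was appended, scale everything by $M$ to restore integer coordinates of $O(\log n)$ bits. The number of pieces is $m=\Theta(n)$, so the assumed approximation factor is at most $c_0n^\beta$ for some constant $c_0$. With $c=3c_0+1$, the assumed algorithm distinguishes the two cases, and Proposition~\ref{prop:walls} applies.

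Finally let $2\le d\le\gamma$, so that $D=d$. Take the $(d-1)$-dimensional surfaces in $\R^d$ just constructed, and add $\gamma-d+1$ parameters on which they do not depend. The images stay the same, and triangulating the product multiplies the number of pieces by a constant. So the bound for the Hausdorff distance carries over.
\end{proof}

\subsection{A matching algorithm}\label{sec:upper}

We need one standard consequence of the construction of hyperplane arrangements.

\begin{lemma}\label{lem:cover}
Fix $\ell\ge1$. Suppose we are given $n$ red and blue polytopes in $\R^\ell$, each by $O(1)$ rational linear inequalities, and the red ones are full-dimensional. In time $\Ot(n^\ell)$ one can decide whether the blue polytopes cover the red ones.
\end{lemma}

\begin{proof}
Build the arrangement of the $O(n)$ bounding hyperplanes. For $\ell\ge2$ this takes $O(n^\ell)$ operations~\cite{EOS,ESS}, and for $\ell=1$ it amounts to sorting. The blue union is closed and the red polytopes are full-dimensional. So the answer is negative exactly if some open region of the arrangement lies in a red polytope and in no blue one.

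Visit the regions by a depth-first search across facets. Maintain the number of violated inequalities of each polytope, and the numbers of red and of blue polytopes with no violation. An inequality is updated only when a facet on its hyperplane is crossed, which happens $O(n^{\ell-1})$ times.
\end{proof}

An \emph{$\eps$-decider} receives a rational $r>0$. It must accept if the distance is less than $r$, and reject if the distance is more than $(1+\eps)r$.

\begin{lemma}\label{lem:decide}
Fix $\gamma$ and $\eps\in(0,1)$. Both $\dH$ and $\dW$ have $\eps$-deciders with running time $\Ot(dm^2+m^{\gamma+1})$. If $d$ is fixed, the Hausdorff distance between two unions of $m$ simplices in $\R^d$ also has an $\eps$-decider with running time $\Ot(m^d)$.
\end{lemma}

\begin{proof}
Identify each piece with an affine map from the standard simplex $\Delta\subseteq\R^\gamma$ to $\R^d$. For pieces $P$ of $\sigma$ and $Q$ of $\tau$, the vectors $P(x)-Q(y)$ lie in the span $H$ of their $2\gamma+2$ vertices. Compute an orthogonal rational basis of $H$, and rescale its vectors by rationals to nearly unit length. In this basis, use a fixed polyhedral approximation of the Euclidean norm. In time $\Ot(d)$ we obtain a norm $\|\cdot\|_{PQ}$ on $H$ whose unit ball has $O(1)$ facets, with $\|v\|_{PQ}\le\|v\|_2\le(1+\eps)\|v\|_{PQ}$. The polytope
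\[
C_{PQ}=\{(x,y)\in\Delta\times\Delta:\|P(x)-Q(y)\|_{PQ}\le r\}
\]
has constant complexity. It contains the cell of $(P,Q)$ in $\F_r$ and is contained in the cell of $(P,Q)$ in $\F_{(1+\eps)r}$.

Call a set $X$ of pairs of pieces \emph{covering} if, for every piece $P$ of $\sigma$, the first projections of the polytopes $C_{PQ}$ with $(P,Q)\in X$ cover $\Delta$, and the symmetric condition holds for every piece of $\tau$. If some piece occurs in no pair, $X$ is not covering. Otherwise, we apply Lemma~\ref{lem:cover} once per piece. A piece that occurs in $j\le m$ pairs costs $\Ot(j^\gamma)\le\Ot(jm^{\gamma-1})$. So $X$ can be tested in time $\Ot(|X|\,m^{\gamma-1})$.

For $\dH$, accept if the set of all pairs is covering. This is correct by the two inclusions above.

For $\dW$, first compute the components of $\F_r$. Form a graph whose nodes are the pairs of faces, one from each triangulation, whose images have distance at most $r$. Each such condition is a convex quadratic program of constant size. Join every node to the pairs of pieces that contain it. The graph has $O(m^2)$ nodes and edges. Cells are convex, and two cells intersect exactly if they contain a common node. So the components of the graph correspond to those of $\F_r$.

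Accept if the pairs of pieces in some component form a covering set. These sets are disjoint, so all tests together take time $\Ot(m^{\gamma+1})$. If $\dW<r$, we accept by Lemma~\ref{lem:weak}. If we accept, the component of $\F_{(1+\eps)r}$ that contains the accepted component is spanning, and thus $\dW\le(1+\eps)r$.

For the last claim, let $\Pi$ be a fixed rational polytope that contains the unit ball of $\R^d$ and lies in the concentric ball of radius $1+\eps$. Use Lemma~\ref{lem:cover} in $\R^d$ to test whether
\[
\sigma+\eps r\Pi\subseteq\tau+(1+\eps)r\Pi,
\]
and likewise with $\sigma$ and $\tau$ exchanged. Both inclusions hold if $\dH\le r$, and together they imply $\dH\le(1+\eps)^2r$. Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\eps<1$. If $d$ exceeds the target dimension $t=O(\log m)$ of Theorem~\ref{thm:ELM}, apply the matrix $S$ to the $O(m)$ vertices. This takes time $\Ot(dm)$ and keeps the coordinates integral, with $B+O(\log d)$ bits. Both measures are obtained from the distances between points of $\sigma$ and points of $\tau$ by taking infima and maxima. So they are preserved up to $1\pm\eps$ and the known factor $\sqrt t$. We may therefore assume $d=O(\log m)$. The deciders of Lemma~\ref{lem:decide} then take time $\Ot(m^{\gamma+1})$, or $\Ot(m^d)$ for the Hausdorff distance if $d\le\gamma$.

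The distance is at most $2^{B+1}\sqrt d$. By Lemma~\ref{lem:separation} in the appendix, it is either $0$ or at least $r_0=2^{-O(B)}$. Run the decider on $\Ot(1)$ rational radii $r_0/4=r_1<r_2<\cdots$, with consecutive ratios at most $1+\eps$, up to a radius that exceeds the upper bound. The distance is $0$ exactly if $r_1$ is accepted. Otherwise, if $r_i$ is the first accepted radius, the distance lies in $[r_{i-1},(1+\eps)r_i]$. This gives a $(1+O(\eps))$-approximation, and it remains to rescale $\eps$.
\end{proof}

\section{Further Considerations}\label{sec:further}

\paragraph{Dimension reduction below $\gamma+1$}
We prove Corollary~\ref{cor:dimred}. Suppose that such a reduction exists. Apply the second decider of Lemma~\ref{lem:decide}, with the search over radii just described, to the sets $\sigma',\tau'\subseteq\R^t$. This yields a $2m^\beta$-approximation of $\dH(\sigma,\tau)$ in total time $\Ot(m^{\gamma+1-\delta})$. Since $(1-\beta)(\gamma+1)=\gamma+1-\delta/2$, this contradicts Theorem~\ref{thm:lower}, applied with $\delta/4$ in place of $\delta$.

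\paragraph{Covering by slabs}
In Proposition~\ref{prop:walls} with $\beta=0$, thicken every wall by $1$ on both sides in the direction $x_1$. The resulting slabs cover $\Omega$ in the dense case, and they do not in the hole case. So, under either hypothesis, deciding whether $n$ slabs cover a box in $\R^D$ takes time $n^{D-o(1)}$ for every fixed $D\ge2$. This matches Lemma~\ref{lem:cover}. For $D=2$ it is the strip covering problem of Gajentaan and Overmars~\cite{GO}, whose quadratic hardness therefore does not depend on the status of 3SUM.

\section{Conclusion}\label{sec:conclusion}

Under SETH or the hyperclique hypothesis, the exponent for approximating the Hausdorff distance of $\gamma$-dimensional piecewise linear surfaces in $\R^d$ is $\min\{d,\gamma+1\}$, for every constant factor greater than $1$. Random projections reduce the cost of a high ambient dimension to little more than reading the input, and no reduction of the dimension can lower the exponent that remains.

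Three cases are not settled here. First, our lower bound does not cover injective surfaces in $\R^{\gamma+1}$, such as embedded triangle meshes in $\R^3$; for $\gamma=1$ it is false in that setting~\cite{ABB}. Second, we have no algorithm that matches the exponent $(1-\beta)D$ for polynomial approximation factors $m^\beta$. Third, our lower bound for the weak Fr\'echet distance needs $\gamma\ge2$ and $d\ge\gamma+1$. In particular, it says nothing about large constant factors for the weak Fr\'echet distance of curves.

\begin{thebibliography}{99}
\small
\bibitem{ALW} A.~Abboud, K.~Lewi, and R.~Williams. Losing weight by gaining edges. In \emph{Proc.\ ESA}, 2014.
\bibitem{ABB} H.~Alt, B.~Behrends, and J.~Bl\"omer. Approximate matching of polygonal shapes. \emph{Ann.\ Math.\ Artif.\ Intell.}, 13, 1995.
\bibitem{ABGKW} H.~Alt, P.~Bra\ss, M.~Godau, C.~Knauer, and C.~Wenk. Computing the Hausdorff distance of geometric patterns and shapes. In \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}. Springer, 2003.
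\bibitem{AltB} H.~Alt and M.~Buchin. Can we compute the similarity between surfaces? \emph{Discrete Comput.\ Geom.}, 43(1):78--99, 2010.
\bibitem{BH} G.~Barequet and S.~Har-Peled. Polygon containment and translational min-Hausdorff-distance between segment sets are 3SUM-hard. \emph{Int.\ J.\ Comput.\ Geom.\ Appl.}, 11(4), 2001.
\bibitem{Bringmann} K.~Bringmann. Why walking the dog takes time: Fr\'echet distance has no strongly subquadratic algorithms unless SETH fails. In \emph{Proc.\ FOCS}, 2014.
\bibitem{BN} K.~Bringmann and A.~Nusser. Translating Hausdorff is hard: Fine-grained lower bounds for Hausdorff distance under translation. In \emph{Proc.\ SoCG}, 2021.
\bibitem{BOS} K.~Buchin, T.~Ophelders, and B.~Speckmann. SETH says: Weak Fr\'echet distance is faster, but only if it is continuous and in one dimension. In \emph{Proc.\ SODA}, 2019.
\bibitem{Chan} T.~M. Chan. A (slightly) faster algorithm for Klee's measure problem. \emph{Comput.\ Geom.}, 43(3), 2010.
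\bibitem{CHZ} S.-W. Cheng, H.~Huang, and S.~Zhang. Constant approximation of Fr\'echet distance in strongly subquadratic time. In \emph{Proc.\ STOC}, 2025.
\bibitem{ELM} M.~Ebbens, J.~Lu, and A.~Munteanu. Dimension reduction for curves: Simplified and generalized. In \emph{Proc.\ ESA}, 2026. arXiv:2607.03112.
\bibitem{EOS} H.~Edelsbrunner, J.~O'Rourke, and R.~Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM J.\ Comput.}, 15(2):341--363, 1986.
\bibitem{ESS} H.~Edelsbrunner, R.~Seidel, and M.~Sharir. On the zone theorem for hyperplane arrangements. \emph{SIAM J.\ Comput.}, 22(2):418--429, 1993.
\bibitem{GO} A.~Gajentaan and M.~H. Overmars. On a class of $O(n^2)$ problems in computational geometry. \emph{Comput.\ Geom.}, 5(3), 1995.
\bibitem{Godau} M.~Godau. \emph{On the complexity of measuring the similarity between geometric objects in higher dimensions}. PhD thesis, Freie Universit\"at Berlin, 1998.
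\bibitem{HorstO} T.~van der Horst and T.~Ophelders. A strongly-subquadratic $(3+\eps)$-approximation for the Fr\'echet distance for paths in metric spaces. arXiv:2607.08893, 2026.
\bibitem{HWZ} H.~Huang, Z.~Wang, and S.~Zhang. Constant approximation of Fr\'echet distance in near-linear time. arXiv:2611.00240, 2026.
\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J.\ Comput.\ Syst.\ Sci.}, 62(2), 2001.
\bibitem{Kunnemann} M.~K\"unnemann. A tight (non-combinatorial) conditional lower bound for Klee's measure problem in 3D. In \emph{Proc.\ FOCS}, 2022.
\bibitem{LVW} A.~Lincoln, V.~Vassilevska Williams, and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. In \emph{Proc.\ SODA}, 2018.
\bibitem{MMR} S.~Meintrup, A.~Munteanu, and D.~Rohde. Random projections and sampling algorithms for clustering of high-dimensional polygonal curves. In \emph{Proc.\ NeurIPS}, 2019.
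\bibitem{PR} I.~Psarros and D.~Rohde. Random projections for curves in high dimensions. In \emph{Proc.\ SoCG}, 2023.
\bibitem{Sarlos} T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{Proc.\ FOCS}, 2006.
\end{thebibliography}

\appendix
\section{Separation from zero}\label{app:separation}

The search over radii in Section~\ref{sec:upper} needs a lower bound on nonzero distances.

\begin{lemma}\label{lem:separation}
Fix $\gamma$. There is an $r_0=2^{-O(B)}$ such that, for $\gamma$-dimensional piecewise linear surfaces with $B$-bit integer vertex coordinates, each of $\dH$ and $\dW$ is either $0$ or at least $r_0$. For $\dH$, this also holds for finite unions of simplices of dimension at most $\gamma$.
\end{lemma}

\begin{proof}
Since $\|v\|_\infty\le\|v\|_2\le\sqrt d\,\|v\|_\infty$, it suffices to prove the claim for the maximum norm. For pieces $P$ and $Q$ of different surfaces, consider the polyhedron
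\[
E_{PQ}=\{(x,r)\in\Delta\times\R:\ \|P(x)-Q(y)\|_\infty\le r\text{ for some }y\in\Delta\}.
\]
Fourier--Motzkin elimination of the $\gamma$ variables $y$ describes it by inequalities with integer coefficients of $O(B)$ bits. Form the arrangement in $\R^{\gamma+1}$ of all their hyperplanes, together with the facet hyperplanes of $\Delta\times\R$ and the hyperplane $r=0$. By Cramer's rule, there is an $r_0=2^{-O(B)}$ such that no vertex of the arrangement has its last coordinate in $(0,r_0)$.

On each face of the arrangement inside $\Delta\times[0,\infty)$, the coordinate $r$ ranges over an interval whose finite endpoints are attained at vertices. So the face meets either all levels $r\in(0,r_0)$ or none. Consequently, whether a given family of sets $E_{PQ}$ covers $\Delta\times\{r\}$ does not depend on $r\in(0,r_0)$. If the Hausdorff distance is below $r_0$, it is therefore at most $r$ for all $r>0$, and so it is $0$.

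The distance between the images of two faces is the value of a linear program with $O(1)$ variables and $O(B)$-bit coefficients. After decreasing $r_0$ to another number $2^{-O(B)}$, each such distance is $0$ or at least $r_0$. The grouping of cells into components of the free space is then the same for all $r\in(0,r_0)$. By the previous paragraph, so is the property that a component is spanning. If the weak Fr\'echet distance is below $r_0$, Lemma~\ref{lem:weak} now shows that it is $0$.
\end{proof}

\end{document}
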